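# The Single Item Discrete Lotsizing and Scheduling Problem: Smaller Linear Programs and Faster Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single item Discrete Lotsizing and Scheduling Problem (DLSP) with $T$ periods and binary demand. Kuik, Salomon, Van Hoesel and Van Wassenhove solved it by a linear program of size $O(T^2)$ and by dynamic programming in $O(T\log T)$ time. They assumed non-negative holding costs and non-negative, non-increasing setup costs. We improve both bounds and drop the assumption on the setup costs.

For non-negative holding costs we give an exact linear program of size $O(T\log T)$ and an $O(T)$ algorithm. In the worst case, no formulation of smaller order with cost-independent constraints is exact for all non-negative costs.

For holding costs of arbitrary sign we reduce DLSP to $(\min,+)$ convolution. With a recent algorithm of Alman and Vassilevska Williams, this gives $O(T^{1.999})$ expected time. In this setting, exact formulations with cost-independent constraints need $T^{2-o(1)}$ inequalities in the worst case, even when setup costs are constant.

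**Keywords:** Lot Sizing, Extended Formulations, Merging Networks, Dynamic Programming.

## 1 Introduction

In the single item Discrete Lotsizing and Scheduling Problem, a machine either produces one unit or stands idle in each of $T$ periods. A demand $d_t\in\{0,1\}$ must be met in period $t$, and each production run needs a setup. We use the normalized model of Kuik et al. [11], in which $I_0=y_0=0$.

**DLSP:**

$$Z_{DLSP}=\min\sum_{t=1}^T(S_tv_t+h_tI_t)\tag{1}$$

subject to, for $t=1,\dots,T$,

$$I_t=I_{t-1}+y_t-d_t\tag{2}$$

$$I_t\ge0\tag{3}$$

$$v_t\ge y_t-y_{t-1}\tag{4}$$

$$y_t,v_t\in\{0,1\}.\tag{5}$$

Here $y_t$ indicates production, $v_t$ indicates a setup, and $I_t$ is the closing stock. A feasible pair $(y,v)$ is called a *schedule*. We write $D_t$, $Y_t$ and $V_t$ for the sums of $d$, $y$ and $v$ over the first $t$ periods, and put

$$N=D_T,\qquad \mu=\min\{N,\,T-N\}.$$

We exclude the trivial case $\mu=0$. With $c_t=h_t+\dots+h_T$, the objective equals

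$$\sum_{t=1}^T(S_tv_t+c_ty_t)-\sum_{t=1}^Th_tD_t.\tag{6}$$

Thus every linear objective arises, up to a constant, if the costs may have either sign. In particular, unit production costs can be absorbed into $h$. The condition $h\ge0$ is then the usual Wagner–Whitin condition.

Kuik et al. [11] obtained two main results for $h\ge0$ and $S_1\ge\dots\ge S_T\ge0$. Their Theorem 1 solves DLSP by a linear program of size $O(TN)$, and their Theorem 3 solves it in $O(T+N\log N)$ time. For arbitrary costs they state the time bound $O(T^2)$.

Van Hoesel and Kolen [9] later gave a linear description with additional variables. Van Eijl and Van Hoesel [7] gave a partial description, of quadratic size, that solves DLSP under Wagner–Whitin costs. Surveys can be found in [13, 17]. We know of no earlier exact formulation of subquadratic worst-case size for Wagner–Whitin costs, and of no earlier $O(T^{2-\varepsilon})$ algorithm for arbitrary costs.

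Our results are summarized below. The new upper bounds allow arbitrary setup costs. The lower bounds concern worst-case demand and constraints that do not depend on the costs.

| Holding costs | Measure | Earlier | This paper |
|---|---|---|---|
| $h\ge0$ | LP size | $O(TN)$ | $\Theta(T\log\mu)$ for $\mu\ge2$ (Theorems 2, 3) |
| $h\ge0$ | time | $O(T+N\log N)$, for non-increasing $S\ge0$ | $O(T)$ (Theorem 4) |
| any sign | LP size | $O(T^2)$ | at least $T^{2-o(1)}$ (Theorem 1) |
| any sign | time | $O(T^2)$ | $O(T\mu^{0.999})$ expected (Corollary 1) |

Section 2 bounds the size of linear descriptions of the DLSP polyhedron from below. Section 3 shows that, for $h\ge0$, the best production plan for given setups is found by merging two sorted lists, and derives the new linear program from this fact. Section 4 contains the algorithms, and Section 5 concludes. Unless stated otherwise, running times count arithmetic operations and comparisons.

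## 2 A Lower Bound for the Single Item DLSP Polyhedron

The dynamic programming network with states (period, stock, machine state) has $O(T^2)$ arcs. Its flow polytope projects onto the convex hull $\mathcal P_{DLSP}$ of the schedules. In this section we show that the exponent 2 cannot be lowered.

**Definition.** Fix the demand. A *formulation* is a linear system, in $(y,v)$ and any number of further variables, such that every schedule extends to a solution. Its *size* is its number of inequalities. It is *exact* for the costs $(S,h)$ if the minimum of (6) over its solutions is $Z_{DLSP}$.

The first lemma is the covering argument of Yannakakis [18].

**Lemma 1** *For a formulation of size $r$ there are sets of schedules $R_1,\dots,R_r$ with the following property. Whenever the formulation is exact for $(S,h)$, the set of non-optimal schedules is a union of some of the $R_j$.*

**Proof.** Fix one extension of each schedule. Let $R_j$ consist of the schedules whose extension has positive slack in inequality $j$. By duality, the objective minus $Z_{DLSP}$ equals a non-negative combination of the slacks on the whole solution set. Take the union of the $R_j$ with a positive multiplier. □

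**Definition.** Let

$$\Delta=\{k\in\mathbb Z^3\mid 0\le k_1,k_2<n,\ \ k_1+k_2+k_3=2n-2\},$$

so that $|\Delta|=n^2$. A function on $\Delta$ is *separable* if it has the form $f(k)=f_1(k_1)+f_2(k_2)+f_3(k_3)$.

**Proposition 1** *Let $T\ge4n+2$, and let demand occur in the last $N=2n+1$ periods. There are distinct schedules $\sigma_k$, $k\in\Delta$, with the following property. For every separable $f$ there are costs, with $S_t$ constant and positive, whose optimal schedules are exactly the $\sigma_k$ for which $k$ minimizes $f$.*

**Proof.** Divide the last $4n+2$ periods into three blocks of lengths $n+1$, $n+1$ and $2n$. Prescribe $y_t=1$ in the first period of each block. Prescribe $y_t=0$ in the last period of each block and before the first block. The number $\nu$ of violated prescriptions is an affine function of $y$. Put

$$\Pi=(Y_T-N)+(V_T-3)+4\nu .$$

On schedules, $\Pi$ is an integer and $Y_T\ge N$. If $\nu\ge1$, then $\Pi\ge1$. If $\nu=0$, every block begins with a setup, so $\Pi\ge0$.

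Hence $\Pi=0$ holds exactly when these three are the only setups and, for some $k\in\Delta$, block $i$ produces in just its first $k_i+1$ periods. Call this solution $\sigma_k$. It is feasible, because $Y_t\ge\max\{0,N-(T-t)\}=D_t$.

For each possible value $l\ge1$ of $k_i$, give the $(l+1)$-st period of block $i$ the coefficient $f_i(l)-f_i(l-1)$. The resulting linear function $\ell(y)$ equals $f(k)$ at $\sigma_k$, up to a constant. Now take the objective $\Lambda\Pi+\ell$, where $\Lambda$ exceeds the sum of the absolute values of the coefficients of $\ell$. All its setup costs equal $\Lambda$. □

The next proposition carries the weight of the argument. Its proof uses sunflowers in the spirit of Razborov [14], together with almost linear hashing as used for 3SUM [3].

**Proposition 2** *Let $\mathcal R$ be a family of subsets of $\Delta$ such that the support of every non-negative separable function is a union of members of $\mathcal R$. Then $|\mathcal R|\ge n^2/2^{O(\sqrt{\log n})}$.*

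**Proof.** We may assume that $n$ is large. Put

$$m=\lceil2\sqrt{\log_2n}\,\rceil,\quad q=2^{16},\quad M=q^m,\quad K=M^3,\quad s=2^{5m},\quad \rho=2^{-2m}/3 .$$

We construct a random separable function and show that no fixed set covers much of its support on average.

**Step A: the random function.** Choose $\xi,\eta_1,\eta_2$ independently and uniformly in $[0,1)$, and put $\eta_3=-(2n-2)\xi-\eta_1-\eta_2$. Map $k_i$ to $\lfloor q(\xi k_i+\eta_i)\rfloor\bmod q$. For each $i$, the shift $\eta_i\bmod1$ is uniform and independent of $\xi$. Hence distinct values of $k_i$ have uniform, pairwise independent images. For $k\in\Delta$ the three numbers being rounded sum to zero, so the three images sum to $0$, $-1$ or $-2$ modulo $q$.

Repeat this $m$ times independently. We obtain vectors $u_i=u_i(k)\in\mathbb Z_q^m$, where $u_i$ depends on $k$ only through $k_i$, and

$$u_1+u_2+u_3\in\mathcal E:=\{0,-1,-2\}^m .\tag{7}$$

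Next, let each of $A_1,A_2,A_3$ consist of $s$ independent uniform samples from $\mathbb Z_q^m$. For $\{i,j,j'\}=\{1,2,3\}$ put

$$B_i=\mathcal E-A_j-A_{j'},\qquad C_i=A_i+\mathcal E-\mathcal E\supseteq A_i .$$

Then $|B_i|\le3^ms^2$ and $|C_i|\le5^ms$. With brackets denoting indicators, define

$$f(k)=1+\sum_{i=1}^3\big([u_i\in B_i]-[u_i\in A_i]\big).$$

This function is separable. If $a$ of the events $u_i\in A_i$ occur, then by (7) at least $\binom a2$ of the events $u_i\in B_i$ occur. Hence $f(k)\ge1-a+\binom a2\ge0$.

Call $k$ *clean* if $u_i\notin B_i\cup C_i$ for all $i$. A clean triple has $f(k)=1$. Each $u_i$ is uniform and independent of the samples, so each triple is clean with probability at least $1-6\cdot5^ms^2/M\ge1/2$.

A *sunflower* is a set of $K$ triples on which each coordinate is either constant or injective. An injective coordinate is called *moving*. Steps B and C prove that every fixed sunflower $\mathcal S$ satisfies

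$$\Pr[\,\mathcal S\text{ contains a clean triple, and }f>0\text{ on }\mathcal S\,]\le n^{-2}.\tag{8}$$

**Step B: hashing keeps a sunflower spread out.** Let coordinate $i$ be moving. Partition $\mathcal S$ according to the first $l$ components of $u_i$, and let $\lambda_l\ge K/q^l$ be the largest class size.

Condition on the first $l-1$ components. The size of each of the at most $M$ new classes has mean and variance at most $\lambda_{l-1}/q$. By Chebyshev's inequality, it exceeds $2\lambda_{l-1}/q$ with probability at most $q/\lambda_{l-1}\le M/K$. So the event $\lambda_l>2\lambda_{l-1}/q$ has conditional probability at most $M^2/K=1/M$.

The probability that this event occurs for at least $m/16$ values of $l$ is therefore at most $2^mM^{-m/16}=2^{m-m^2}$. Otherwise

$$\lambda_m\le K(2/q)^{15m/16}\le K\,2^{-14m}.$$

Except with probability $3\cdot2^{m-m^2}$, this holds for all moving coordinates. A greedy choice then gives a set $\mathcal M\subseteq\mathcal S$ of at least $2^{14m}/3=\rho M$ triples on which $u_i$ is injective for every moving $i$.

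**Step C: finding a zero of $f$.** Fix hash maps for which $\mathcal M$ exists. What follows is symmetric in the three coordinates, so suppose that coordinate 1 is moving. Fix also $A_2$ and $A_3$. If a constant coordinate $i$ has $u_i\in C_i$, then $\mathcal S$ has no clean triple. We may therefore assume that this does not happen.

Call $k\in\mathcal M$ *bad* if $u_1\in B_1$, $u_2\in C_2$ or $u_3\in C_3$. At most $3^ms^2+2\cdot5^ms$ triples are bad.

Say that $a\in\mathbb Z_q^m$ *spoils* $k\in\mathcal M$ if $u_i\in\mathcal E-a-A_j$ for some moving $i$, where $\{i,j\}=\{2,3\}$. Each $a$ spoils at most $2\cdot3^ms$ triples. If $u_1(k)$ itself spoils $k$, then $u_j\in C_j$ by (7), so $k$ is bad.

Let $a_1,\dots,a_s$ be the samples forming $A_1$. An index $l$ is a *hit* if $a_l=u_1(k)$ for some $k\in\mathcal M$, which is then unique. The hit is

- *lost early* if $k$ is bad or is spoiled by some $a_{l'}$ with $l'<l$;
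- *lost late* if $k$ is spoiled by some $a_{l'}$ with $l'>l$.

Hits occur independently, each with probability at least $\rho$. Given the earlier samples, the probability that $l$ is a hit lost early is at most

$$(3\cdot3^ms^2+2\cdot5^ms)/M\le5^{m+1}2^{-6m}\le\rho/8 .$$

The same bound holds for a hit lost late, given the later samples. The number of losses of each kind is thus stochastically dominated by a binomial variable with parameters $s$ and $\rho/8$. By Hoeffding's inequality, there are more than $\rho s/2$ hits and at most $\rho s/4$ losses of each kind, except with probability $3\exp(-\rho^2s/32)=3\exp(-2^m/288)$.

In that case some hit is not lost. Its triple $k$ has $u_1\in A_1$, and $u_i\notin B_i$ for every moving $i$. If $\mathcal S$ contains a clean triple, then $u_i\notin B_i$ holds for the constant coordinates too, and so $f(k)=0$. This proves (8), since for large $n$

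$$3\cdot2^{m-m^2}+3\exp(-2^m/288)\le2^{-m^2/2}\le n^{-2}.$$

**Step D: counting.** Any $3K^2$ triples of $\Delta$ contain a sunflower. Indeed, if $K$ of them share a coordinate, these form a sunflower, because two coordinates determine a triple. If not, a greedy choice gives $K$ triples that differ pairwise in all coordinates.

Partition each $R\in\mathcal R$ into sunflowers and a remainder of fewer than $3K^2$ triples. Let $X_R$ be the number of clean triples in $R$ if $f>0$ on $R$, and zero otherwise. By (8),

$$\mathbb E X_R\le3K^2+|R|\,n^{-2}\le3K^2+1 .$$

Every clean triple lies in some $R\in\mathcal R$ on which $f>0$. Hence $|\mathcal R|(3K^2+1)\ge n^2/2$. Since $K=2^{48m}$, the proposition follows. □

**Theorem 1** *For every $T\ge6$ there is a demand pattern with the following property. Any formulation that is exact for all constant positive setup costs and all $h\in\mathbb R^T$ has size at least $T^2/2^{O(\sqrt{\log T})}$. In particular, this bound holds for every linear system that projects onto $\mathcal P_{DLSP}$.*

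**Proof.** Apply Proposition 1 with $n=\lfloor(T-2)/4\rfloor$, and take $R_1,\dots,R_r$ from Lemma 1. Let $\mathcal R$ consist of $\Delta$ and the sets $\{k\mid\sigma_k\in R_j\}$. A non-negative separable $f$ either has support $\Delta$ or has minimum zero. In the second case its support consists of the $k$ for which $\sigma_k$ is non-optimal under the costs of Proposition 1. So Proposition 2 applies to $\mathcal R$, which has at most $r+1$ members. □

## 3 A Strong LP Formulation of Optimal Size

We now show that a near-linear number of inequalities suffices under the following assumption. Nothing is required of the setup costs.

**Assumption 1** $h_t\ge0$ for $t=1,\dots,T$.

**Definition.** For $v\in[0,1]^T$ put $x_t=V_t-d_t$, and let $x^\uparrow$ be the vector $x$ sorted into non-decreasing order. We call $v$ *admissible* if $x\ge0$. Further, put

$$y^*_t=V_t-x^\uparrow_t,\qquad I^*_t=\sum_{\tau\le t}(x_\tau-x^\uparrow_\tau).$$

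**Lemma 2**

*(a) If $v$ is admissible, then $(y^*,v,I^*)$ satisfies (2)–(4) and $0\le y^*\le1$. If $v$ is also binary, then $(y^*,v)$ is a schedule.*

*(b) If $(y,v)$ is a schedule with stock $I$, then $v$ is admissible and $I\ge I^*$.*

**Proof.** (a) We have $V_t-1\le x_t\le V_t$, and both bounds are non-decreasing in $t$. So the same bounds hold for $x^\uparrow_t$, which gives $0\le y^*\le1$. With $x^\uparrow_0=0$,

$$v_t-y^*_t+y^*_{t-1}=x^\uparrow_t-x^\uparrow_{t-1}\ge0 .$$

Equation (2) holds because $y^*-d=x-x^\uparrow$. Finally, $I^*\ge0$ because sorting minimizes every initial sum.

(b) Put $u_t=V_t-y_t$. By (4), $u$ is a non-decreasing sequence of non-negative integers. Also $I_t=\sum_{\tau\le t}(x_\tau-u_\tau)$.

Fix $t$, put $k=u_t$, and let $s\in\{0,\dots,T\}$ be the largest index with $V_s\le k$. Then $x_\tau\le k$ for $\tau\le s$, and $x_\tau\ge V_\tau-1\ge k$ for $\tau>s$. Hence

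$$\sum_{\tau\le t}(u_\tau-k)\le\sum_{\tau\le s}(u_\tau-k)\le\sum_{\tau\le s}(x_\tau-k)\le\sum_{\tau\le t}(x^\uparrow_\tau-k).$$

The first inequality holds because $u_\tau-k$ is non-positive up to $t$ and non-negative afterwards. The second is $I_s\ge0$. The third holds because its left side is the sum of all negative numbers among the $x_\tau-k$.

It follows that $I_t\ge I^*_t$. The case $t=1$ gives $x^\uparrow_1\ge u_1\ge0$, so $v$ is admissible. □

For binary admissible $v$ we call $(y^*,v)$ the *latest schedule* for $v$. Under Assumption 1, it is a cheapest schedule with these setups.

**Remark.** The bound $I\ge I^*$ says that

$$I_t+\sum_{\tau\in U}x_\tau-\sum_{\tau\le t}x_\tau\ge0\qquad\text{for every set }U\text{ of }t\text{ periods.}\tag{9}$$

When $U$ consists of an initial interval and the next few demand periods, these are in substance the inequalities of Van Eijl and Van Hoesel [7]. What we add is the observation that they describe a sorting operation, and can therefore be compressed.

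Since $V$ is non-decreasing, $x$ is already sorted on the $N$ demand periods, and also on the other $T-N$ periods. So $x^\uparrow$ is obtained by merging two sorted lists.

We use Batcher's odd-even merging network [10, Section 5.3.4]. This is a fixed sequence of *comparators*, each of which replaces two numbers by their minimum and maximum. For lists of lengths $a$ and $b$ it has $\beta(a,b)$ comparators, where $\beta(a,b)=ab$ if $ab\le1$, and otherwise

$$\beta(a,b)=\beta(\lceil a/2\rceil,\lceil b/2\rceil)+\beta(\lfloor a/2\rfloor,\lfloor b/2\rfloor)+\lfloor(a+b-1)/2\rfloor .$$

Induction gives $\beta(1,b)=b$, and then $\beta(a,b)\le(a+b)(1+\frac12\lceil\log_2a\rceil)$ for $1\le a\le b$.

We relax each comparator as in Goemans' formulation of the permutahedron [8]. The inputs of the network are variables $x_1,\dots,x_T$, and every comparator gets two new variables for its outputs. The final outputs are named $w_1,\dots,w_T$, in order. The resulting linear program is called Merging DLSP.

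**MDLSP:**

$$Z_{MDLSP}=\min\sum_{t=1}^T(S_tv_t+h_tI_t)$$

subject to (2), (4), $0\le y_t,v_t\le1$, and

$$V_t=V_{t-1}+v_t,\qquad x_t=V_t-d_t\qquad(t=1,\dots,T)\tag{10}$$

$$a'\le a,\quad a'\le b,\quad a'+b'=a+b\qquad\text{for each comparator }(a,b)\to(a',b')\tag{11}$$

$$0\le w_1\le\dots\le w_T\tag{12}$$

$$J_t=J_{t-1}+x_t-w_t,\qquad I_t\ge J_t\qquad(t=1,\dots,T),\tag{13}$$

where $V_0=J_0=0$. There are $7T+2\beta(\mu,T-\mu)$ inequalities. The numbers of variables, equations and non-zero coefficients are of the same order, and all constraint coefficients are $0$ or $\pm1$.

**Theorem 2** *MDLSP is a formulation of size at most $T(\lceil\log_2\mu\rceil+9)$. Under Assumption 1, and for arbitrary setup costs, the following hold.*

*(a) $Z_{MDLSP}=Z_{DLSP}$.*

*(b) For any optimal solution of MDLSP, the latest schedule for the setups $\lfloor V_t\rfloor-\lfloor V_{t-1}\rfloor$ is optimal for DLSP.*

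*(c) If all $h_t$ are positive, every extremal optimal solution of MDLSP is all-integer.*

**Proof.** We proceed in four steps.

**Step A: every schedule extends.** For admissible $v$, define a point $z(v)$ as follows. Use (10), let every comparator output the true minimum and maximum, and put $y=y^*$ and $I=J=I^*$. Then $w=x^\uparrow$, and $z(v)$ is feasible by Lemma 2(a).

If $(y,v)$ is a schedule, we may replace $y^*$ and $I$ in $z(v)$ by the production and stock of that schedule. The point stays feasible by Lemma 2(b). So MDLSP is a formulation, and $Z_{MDLSP}\le Z_{DLSP}$.

**Step B: every solution is dominated by some $z(v)$.** Take any solution of MDLSP. Let $\mathrm{low}_t$ denote the sum of the $t$ smallest entries of a vector. This function is concave and symmetric.

By (11), the input $(a,b)$ of a comparator is a convex combination of $(a',b')$ and $(b',a')$. Hence $\mathrm{low}_t$ of the current $T$ values does not increase when a comparator is passed. Together with (12), this gives

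$$\sum_{\tau\le t}w_\tau=\mathrm{low}_t(w)\le\mathrm{low}_t(x)=\sum_{\tau\le t}x^\uparrow_\tau .$$

The case $t=1$ shows that $v$ is admissible. By (13), $I\ge J\ge I^*$. Since $h\ge0$, the point $z(v)$ costs no more than the given solution.

**Step C: $z(v)$ is an average of schedules.** We round with a common threshold, a standard device (see [4]). For $\theta\in[0,1)$, let $v^\theta$ have the cumulative sums $\lfloor V_t+\theta\rfloor$. Then $v^\theta$ is binary and admissible.

The map $a\mapsto\lfloor a+\theta\rfloor$ commutes with minimum, maximum and subtraction of an integer. So wherever the network carries the value $a$ in $z(v)$, it carries $\lfloor a+\theta\rfloor$ in $z(v^\theta)$. All other coordinates of these points are linear functions of $V$, $x$ and $w$. Since $\int_0^1\lfloor a+\theta\rfloor\,d\theta=a$, we obtain

$$z(v)=\int_0^1z(v^\theta)\,d\theta .\tag{14}$$

The integrand is a right-continuous step function. So (14) is a finite convex combination in which every $z(v^\theta)$ has positive weight. Each $z(v^\theta)$ is integer and represents a schedule. With Steps A and B, this proves (a). If the given solution is optimal, then so is every $z(v^\theta)$, and $\theta=0$ gives (b).

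**Step D: extremal solutions.** Let all $h_t$ be positive, and take an optimal solution. Step B forces $I=J=I^*$, and hence $y=y^*$ and $w=x^\uparrow$.

No comparator decreases the sum of squares of the current values, and one with $a'<\min\{a,b\}$ strictly increases it. As $w$ is a permutation of $x$, every comparator has $a'=\min\{a,b\}$. The solution therefore equals $z(v)$. If it is extremal, it is integer by (14). □

We next show that the order $T\log\mu$ cannot be improved. Bounds of this order are classical for merging networks [10, 12], but here the bound must hold for arbitrary linear systems.

**Theorem 3** *Let $\mu\ge2$, and let demand occur in the last $N$ periods. Every formulation that is exact for all $S\ge0$ and $h\ge0$ has size at least*

$$(T-\mu-1)\sum_{j=2}^{\mu}\frac1j=\Omega(T\log\mu).$$

**Proof.** **Step A: a covering problem.** Let $\Gamma=\{0,\dots,T-N-1\}\times\{0,\dots,N-1\}$. For $p\in\Gamma$, let $U_p$ consist of the first $p_1$ periods and the first $p_2$ demand periods. Take setups in the two periods $p_1+1$ and $T-N+p_2+1$. The corresponding vector $x$ is zero on $U_p$ and one elsewhere. Let $\sigma_p$ be the latest schedule for these setups.

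For $q\in\Gamma$, let $g_q$ be the left side of (9) for $U=U_q$ and $t=q_1+q_2$. The coefficient of $v_s$ in $g_q$ is

$$|U_q\cap\{s,\dots,T\}|-\max\{0,\,t-s+1\}\ge0 .$$

So, up to a constant, $g_q$ is an objective with non-negative costs. By (9) it is non-negative on all schedules.

At $\sigma_p$ its value is $\sum_{\tau\in U_q}x_\tau-\mathrm{low}_t(x)$. This vanishes exactly when one of $U_p$ and $U_q$ contains the other, and in particular when $p=q$. Thus $\sigma_p$ is non-optimal for $g_q$ exactly when

$$(p_1-q_1)(p_2-q_2)<0 .$$

We then say that $p$ and $q$ *cross*.

Given a formulation of size $r$, take the sets $R_j$ of Lemma 1. Let $A_j=\{p\mid\sigma_p\in R_j\}$, and let $B_j$ be the set of all $q$ that cross every member of $A_j$. The $r$ products $A_j\times B_j$ contain only crossing pairs, and together they contain all of them.

**Step B: weights.** Exchanging the coordinates if necessary, we regard $\Gamma$ as $T-\mu$ columns of height $\mu$. For $k>l$, give the crossing pair $p=(i,k)$, $q=(i+1,l)$ the weight $1/(k-l)$. All other pairs get weight zero. The total weight is

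$$(T-\mu-1)\sum_{\delta=1}^{\mu}\frac{\mu-\delta}{\delta}=(T-\mu-1)\,\mu\sum_{j=2}^{\mu}\frac1j .$$

It remains to show that a product $A\times B$ of crossing pairs has weight at most $\mu$.

Call $i$ *active* if $A$ meets column $i$ and $B$ meets column $i+1$. Let $k_i$ be the greatest height of $A$ in column $i$, and $l_i$ the least height of $B$ in column $i+1$. All points of $A$ in column $i$ lie above all points of $B$ in column $i+1$. So at most $\delta$ pairs from these columns have height difference $\delta$, and none has difference above $k_i-l_i$. Their total weight is at most $k_i-l_i$.

If $i<i'$ are both active, then $(i',k_{i'})$ crosses $(i+1,l_i)$, which forces $k_{i'}<l_i$. The intervals $[l_i,k_i]$ are therefore disjoint, and their lengths sum to at most $\mu$. □

**Remark.** The requirement that every schedule extends to a solution matters little here. Suppose a linear system, with setup and stock vectors $v'$ and $I'$, merely gives the value $Z_{DLSP}$ for all non-negative costs. Add (2) and the $2T$ inequalities $v\ge v'$ and $I\ge I'$. By the separation theorem, the result is a formulation, and it is exact for the same costs.

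## 4 Two Dynamic Programming Based Algorithms

We first treat non-negative holding costs. Here Lemma 2 replaces the zero-switch property of [11], which needs monotone setup costs. The resulting recursion can be solved by matrix searching, a technique brought to lot sizing by Aggarwal and Park [1].

We use the following theorem of Wilber [16], with the indices reversed. Suppose that $W(i,j)$, for $0\le i<j\le T$, can be evaluated in constant time and satisfies

$$W(i,j)+W(i',j')\le W(i,j')+W(i',j)\qquad(i<i'<j<j').\tag{15}$$

Then all values of the recursion

$$C(T)=0,\qquad C(i)=\min_{j>i}\{W(i,j)+C(j)\},\tag{16}$$

together with minimizers, can be computed in $O(T)$ time.

**Theorem 4** *Under Assumption 1, and for arbitrary setup costs, DLSP can be solved in $O(T)$ time.*

**Proof.** By Lemma 2 it suffices to search the latest schedules. A binary $v$ is admissible exactly when no demand precedes its first setup.

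Suppose the $k$-th setup is in period $i+1$ and the next is in period $j+1$, with $j=T$ if there is none. On the periods $i+1,\dots,j$ we have $x_t=k-d_t\in\{k-1,k\}$. So $x$ can be sorted separately on each such interval. It follows that the latest schedule produces in the first $D_j-D_i$ periods of the interval.

With $G(t)=c_1+\dots+c_t$, the contribution of the interval to the first sum in (6) is

$$W(i,j)=S_{i+1}+G(i-D_i+D_j)-G(i).$$

Consequently, with $C$ defined by (16),

$$Z_{DLSP}=\min\{C(i)\mid D_i=0\}-\sum_th_tD_t .$$

After $O(T)$ preprocessing, each $W(i,j)$ takes constant time. The function $G$ is concave, because $c_t-c_{t+1}=h_t\ge0$. Hence

$$G(a+b)+G(a'+b')\le G(a+b')+G(a'+b)\qquad(a\le a',\ b\le b').$$

Both $i-D_i$ and $D_j$ are non-decreasing, so (15) holds and Wilber's theorem applies. □

We now drop Assumption 1. The $(\min,+)$ *convolution* of two sequences is $(a*b)(k)=\min_{i+j=k}\{a(i)+b(j)\}$. Infinite entries are allowed, since they can be replaced by a sufficiently large number.

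**Definition.** For $a,b\in\{0,1\}$, let

$$g_t(a,b)=c_tb+\min\{S_tv\mid v\in\{0,1\},\ v\ge b-a\}$$

be the cost of period $t$ when $y_{t-1}=a$ and $y_t=b$. A *table* $\varphi$ assigns a cost $\varphi(a,i)$ to each machine state $a$ and stock level $i\ge0$. Negative levels have infinite cost. The table has *length* at most $\ell$ if it is infinite for $i\ge\ell$.

One step of the ordinary forward recursion is

$$(\Phi_t\varphi)(b,j)=\min_a\{\varphi(a,\,j-b+d_t)+g_t(a,b)\}\qquad(j\ge0).\tag{17}$$

For an interval $P$ of periods, let $\Phi_P$ be the composition of these steps over $P$. It commutes with pointwise minima, and it increases the length of a table by at most $|P|$.

To solve DLSP, start with the table whose only finite entry is $\varphi(0,0)=0$ and apply all $T$ steps. The smallest entry of the result is $Z_{DLSP}+\sum_th_tD_t$.

**Preprocessing.** Let $L$ be the least power of two exceeding $\mu$. Cut the horizon into blocks of $L$ periods, padding the last block with periods that have $d_t=c_t=S_t=0$. Halve each block repeatedly, down to single periods.

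For each resulting interval $P$, let $F_P^{ab}(k)$ be the least cost of producing $k$ units during $P$, *ignoring demand*. Here $a$ is the machine state just before $P$, and $b$ is the state in the last period of $P$. If $P$ has halves $P'$ and $P''$, then

$$F_P^{ab}=\min_{e\in\{0,1\}}F_{P'}^{ae}*F_{P''}^{eb}.\tag{18}$$

The following procedure handles states far from a stockout by convolution and the others by recursion. This kind of splitting is a folklore technique for counting lattice paths under a boundary.

**Algorithm for $\Phi_P\varphi$, where $\varphi$ has length at most $3|P|$:**

**Step 1** If $|P|=1$, apply (17) and return.

**Step 2** Write $\varphi=\min\{\varphi^-,\varphi^+\}$, where $\varphi^-$ retains the levels below $|P|$ and $\varphi^+$ retains the others.

**Step 3** With $d(P)$ denoting the demand in $P$, compute

$$(\Phi_P\varphi^+)(b,j)=\min_a\big(\varphi^+(a,\cdot)*F_P^{ab}\big)\big(j+d(P)\big).$$

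**Step 4** Compute $\Phi_P\varphi^-=\Phi_{P''}(\Phi_{P'}\varphi^-)$ by two recursive calls.

**Step 5** Return the pointwise minimum of the tables from Steps 3 and 4.

**Theorem 5** *Suppose that the $(\min,+)$ convolution of real sequences of length $n$ can be computed in $O(n^\gamma)$ time, where $\gamma>1$. Then DLSP with arbitrary real costs can be solved in $O(T\mu^{\gamma-1})$ time. The same holds with expected times for Las Vegas algorithms.*

**Proof.** We apply the algorithm to the blocks in order. The theorem follows from four observations.

(a) Step 3 is correct, because an opening stock of at least $|P|$ covers all demand in $P$. The two calls in Step 4 receive tables of lengths at most $|P|=2|P'|$ and $|P|+|P'|=3|P''|$, as required.

(b) Between blocks we replace $\varphi(a,\mu)$ by $\min_{i\ge\mu}\varphi(a,i)$ and discard the higher levels. If $\mu=T-N$, this changes nothing, since $I_t\le t-D_t\le T-N$. If $\mu=N$, it preserves the optimum, since a stock of $N$ covers all future demand and $g_t$ does not depend on the stock. So every block starts with a table of length at most $L$.

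(c) Each interval $P$ requires a constant number of convolutions of length $O(|P|)$, in (18) and in Step 3. The time per block thus satisfies $R(L)=2R(L/2)+O(L^\gamma)$, whence $R(L)=O(L^\gamma)$. There are $O(T/L)$ blocks, and $L\le2\mu$.

(d) To recover a schedule, keep all tables and trace the optimal entry backwards. A minimizer for one entry of a convolution is found by a linear scan. This takes $O(|P|)$ time per interval, and $O(T\log L)$ time in total. □

**Corollary 1** *DLSP with arbitrary real costs can be solved exactly in $O(T\mu^{0.999})$ expected time. If the costs are integers of absolute value $T^{O(1)}$, it can be solved deterministically in $O(T^{1.99975})$ time on a word RAM.*

**Proof.** Alman and Vassilevska Williams [2, Theorem 2] compute the $(\min,+)$ product of two real $m\times m$ matrices by a Las Vegas algorithm in $O(m^{2.998})$ expected time. For integer entries of absolute value $m^{O(1)}$, they do so deterministically in $O(m^{2.9995})$ time.

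As shown by Bremner et al. [5], a convolution of length $n$ reduces to $O(m)$ such products with $m=\lceil\sqrt n\,\rceil$. Indeed,

$$(a*b)(pm+q)=\min_{-n<i<m}\{a(pm+i)+b(q-i)\}\qquad(0\le p<2m,\ 0\le q<m),$$

where entries out of range are infinite. This gives $\gamma=1.999$ for real data and $\gamma=1.99975$ for polynomially bounded integers.

In the integer case, compute the convolutions of length below $\sqrt T$ directly, at total cost $O(T^{3/2})$. The entries of the remaining convolutions are polynomially bounded in their own length. □

**Remark.** We have not optimized these exponents. Faster $(\min,+)$ products (see, for example, [15]) lower them in the corresponding model of computation.

The link with convolution also runs in the other direction. By Proposition 1, a DLSP instance with $O(n)$ periods and constant setup costs decides whether three given sequences satisfy $a(i)+b(j)\ge e(i+j)$ for all $0\le i,j<n$. For integer data, a truly subquadratic algorithm for this test yields one for $(\min,+)$ convolution [6].

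## 5 Summary and Conclusions

The two cost assumptions of Kuik et al. turn out to play different roles. The assumption on the setup costs can be dropped. With non-negative holding costs alone, DLSP is solved in linear time, and by a linear program of size at most $T(\lceil\log_2\mu\rceil+9)$. For $\mu\ge2$, this size is optimal in the worst case up to a constant factor.

The assumption on the holding costs is essential for small formulations. Without it, $T^{2-o(1)}$ inequalities may be needed. The problem can nevertheless be solved in $O(T^{1.999})$ expected time, which in the worst case is asymptotically less than the size of any linear description of $\mathcal P_{DLSP}$. These two results involve very large constants. By contrast, MDLSP has small constants and is valid for every schedule, so it can be added item by item to a multi-item model.

Three questions remain open. Can the factor $2^{O(\sqrt{\log T})}$ in Theorem 1 be removed? Does a formulation of linear size exist when $h\ge0$ and the setup costs are non-increasing? Does the merging construction extend to setup times or backlogging?
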